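# Necessary and sufficient conditions for adaptive distributed $\mathcal H_\infty$ control of bounded-degree networks from noisy data, up to a size-independent transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy input-state data confine each subsystem of a linear network to a set of models. We determine the $\mathcal H_\infty$ level that can be guaranteed from such data when the controller keeps learning during operation. We assume exact state measurements, bounded degrees and local dimensions, and bounded convex model sets. The performance output consists of all states and inputs, and the performance bound includes a transient term proportional to the local peaks of the disturbance. We prove that the infimal level equals the largest model-based, centralized optimum among the networks consistent with the data. Every larger level is attained by a nonlinear distributed controller whose communication range, local memory and transient constant do not depend on the number of subsystems. Its $\ell_2$-gain is therefore bounded independently of the network size. No common Lyapunov function, controllability assumption, online disturbance bound or growth condition on the graph is needed. In a chain example, the gain is exponential in the length for every linear controller, and for every controller whose information travels no faster than the plant. Our constants are large, and we do not give an efficient test of the condition.

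## I. Introduction

A large interconnected system rarely comes with an accurate model, but each subsystem can record its own signals and those of its neighbours. Two questions follow. Which disturbance attenuation can be guaranteed from such records? Can it be guaranteed by a controller whose local complexity does not grow with the network?

For a single system and a common quadratic storage function, the matrix S-lemma gives necessary and sufficient conditions for $\mathcal H_\infty$ control from noisy data [2]. Steentjes, Lazar and Van den Hof [1] brought this framework to networks. They describe the subsystems consistent with local data and derive structured LMIs for a distributed linear controller. They note that these conditions are only sufficient. Later data-based designs for networks [3], [4], [5] also fix the controller before operation starts.

Adaptive control uses the data generated in closed loop as well. Finite $\ell_2$-gain and minimax formulations go back to [6], [7], and explicit optimal policies are now known for some model classes [8]. For unstructured plants, the gain must grow exponentially with the state dimension [9], [10]. For networks, [11] bounds the $\ell_2$-gain for stable scalar subsystems that are coupled through known input channels. In [12], distributed $\ell_\infty$ input-to-state stability is obtained using system level synthesis and a known disturbance bound. We are not aware of an earlier size-independent $\ell_2$-gain for general networks with unknown couplings, or of a distributed adaptive scheme that reaches the optimal level.

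The obstacle is specific to networks. A single plant can surprise an adaptive controller only a limited number of times. In a network, a disturbance keeps moving to subsystems that have not been learned yet, and each of them can amplify it once. Our controller probes *ahead* of this wave. The probes start new waves, but they can be made so small that these are absorbed by a small-gain argument.

The results hold under Assumption II.1, with state feedback and the output $z=\operatorname{col}(x,u)$. They concern the bound $\|z\|_2\le\gamma\|w\|_2+\Gamma\|w\|_{\rm pk}$, where $\|w\|_{\rm pk}\le\|w\|_2$ counts only the largest disturbance sample at each subsystem. The contributions are the following.

- **M1.** For any finite $\Gamma$, no causal controller has a level $\gamma$ below the model-based optimum of a consistent network (Proposition III.1).
- **M2.** Every level above the largest of these optima is achieved by one distributed controller. Its range, its order and $\Gamma$ are independent of the network size (Theorem V.1).
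- **M3.** If the true network can be excited locally, its own optimum may replace the largest one (Corollary V.1).
- **M4.** For a size-independent $\ell_2$-gain alone, a bound on the optimum of the true network suffices. The other consistent networks need not be stabilizable (Theorem V.2).
- **M5.** These results fail, by a factor exponential in the network size, for linear controllers and for communication no faster than the plant (Proposition VI.1).

Several ingredients are known. The game Riccati recursion is standard [13], and the locality of Riccati-based gains has been studied in [14], [15], [16]. Excitation scaled with the closed-loop signals appears in [17], identification with doubling restarts in [10], and online rank-increasing inputs in [18]. The estimator bound follows [19], and the finite-horizon estimate in Appendix D follows [20]. The new steps are the closed-loop experiment of Lemma IV.2, the probing argument of Lemma V.1, and their combination with Lemma IV.1.

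Section II states the problem. Section III treats a system with a known model. Section IV analyses what a subsystem needs to learn and how it can learn it. Section V contains the controller and the main results. Section VI gives two examples, and Section VII concludes.

### Basic nomenclature

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $|x|_P^2:=x^\top Px$. Vertical stacking is denoted by $\operatorname{col}$. The set of vertices within distance $\rho$ of vertex $i$ is $\mathcal B_i(\rho)$, and $x_{\mathcal B}:=\operatorname{col}_{j\in\mathcal B}x_j$. A block matrix has *range* $\rho$ if its $(i,j)$ block vanishes for $j\notin\mathcal B_i(\rho)$. For a signal $v$ with one component $v_i$ per vertex,
$$\|v\|_2^2:=\sum_i\sum_k|v_i(k)|^2,\qquad \|v\|_{\rm pk}^2:=\sum_i\sup_k|v_i(k)|^2 .$$

## II. Preliminaries

We use the setting of [1]. On an undirected graph with vertices $1,\dots,L$ and neighbour sets $\mathcal N_i$, consider
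$$x_i(k+1)=\theta_ip_i(k)+w_i(k),\qquad \theta_i=\begin{bmatrix}A_i&A_{\mathcal N_i}&B_i\end{bmatrix},\quad p_i=\operatorname{col}(x_i,x_{\mathcal N_i},u_i).\tag{1}$$
A subsystem may have no input. The network $\theta=(\theta_i)_i$ has the stacked form $x(k+1)=Ax(k)+Bu(k)+w(k)$. The performance output is $z=\operatorname{col}(x,u)$, with components $z_i=\operatorname{col}(x_i,u_i)$.

Given offline data matrices, $\Sigma^i_{\mathcal D}$ is the set of all $\theta_i$ whose residual $W_i=X_i^+-\theta_i\operatorname{col}(X_i^-,X_{\mathcal N_i}^-,U_i^-)$ satisfies
$$W_iQ_w^iW_i^\top+W_iS_w^i+(W_iS_w^i)^\top+R_w^i\ge0 .$$
In [1], $Q_w^i<0$ and the regressor matrix has full row rank, so that $\Sigma^i_{\mathcal D}$ is compact and convex. The consistent networks form the set $\Sigma:=\prod_i\Sigma^i_{\mathcal D}$. We use only the following properties, which are assumed throughout.

**Assumption II.1.** All degrees are at most $d$, and all $x_i$ and $u_i$ have dimension at most $n$. Each $\Sigma^i_{\mathcal D}$ is nonempty, compact and convex, and its elements satisfy $\|\theta_i\|_F\le M$, where $M\ge1$.

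A ball of radius $\rho$ then has at most $b_\rho:=(d+1)^\rho$ vertices. Since $\sum_i|p_i|^2\le(d+1)|z|^2$,
$$\|[A\ \ B]\|\le\sqrt{d+1}\,\max_i\|\theta_i\|\le a:=M\sqrt{d+1}.\tag{2}$$
The first inequality also applies to the difference of two networks. All constants below may depend on $d,n,M$. They never depend on $L$, on the graph or on the data in any other way. The letter $c$ denotes such a constant and may change from line to line.

The noise bound above concerns the offline data only. During operation $w$ is arbitrary. A *causal controller* is any family of deterministic maps $(x(0),\dots,x(k))\mapsto u(k)$. It *achieves performance $(\gamma,\Gamma)$ on $\theta$* if, for $x(0)=0$ and all $w\in\ell_2$,
$$\|z\|_2\le\gamma\|w\|_2+\Gamma\|w\|_{\rm pk}.\tag{3}$$
The $\ell_2$-gain is then at most $\gamma+\Gamma$. By causality, (3) also holds on every finite horizon. For a bounded disturbance the last term stays bounded as the horizon grows, so the power gain is at most $\gamma$.

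The benchmark is the model-based optimum $\gamma_*(\theta)\in[1,\infty]$. It is the infimum of the $\mathcal H_\infty$ norm of $w\to z$ over all stabilizing gains $u=Kx$, with no structure imposed on $K$.

A controller is *distributed with range $\rho$* if it has the form
$$\big(\xi_i(k+1),u_i(k)\big)=f_i\big(k,\xi_{\mathcal B_i(\rho)}(k),x_{\mathcal B_i(\rho)}(k)\big),\tag{4}$$
where $f_i$ and $\xi_i(0)$ depend only on the graph, the design constants and the sets $\Sigma^j_{\mathcal D}$ with $j\in\mathcal B_i(\rho)$. Its *order* is $\max_i\dim\xi_i$. It can be run over the edges of the plant graph if signals are relayed within a sampling period, as the controller structure of [1] allows.

## III. Performance with a known model

We first show that the transient term does not lower the optimal level, and that near-optimal gains can be chosen local. For $g\in(0,\infty]$, let $P_0=0$ and
$$|x|^2_{P_{k+1}}=\min_u\max_w\big\{|x|^2+|u|^2-g^2|w|^2+|Ax+Bu+w|^2_{P_k}\big\},\tag{5}$$
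where $w=0$ if $g=\infty$. This step is well defined when $0\le P_k<g^2I$, and then $P_{k+1}\ge I$. Call $(A,B)$ *$\gamma$-admissible* if, for every $g\in(\gamma,\infty]$, the recursion satisfies $P_k\le\gamma^2I$ for all $k$.

**Lemma III.1 (Riccati bound).** *If a causal controller achieves $(\gamma,\Gamma)$ on $\theta$ with $\Gamma<\infty$, or if $\gamma_*(\theta)\le\gamma$, then $(A,B)$ is $\gamma$-admissible.*

*Proof.* See Appendix A. ∎

A *polynomial* is a fixed real linear combination of products of $I,A,B,A^\top,B^\top$ that is defined in all dimensions. On the set $\|[A\ B]\|\le a$ it is bounded and Lipschitz, with constants independent of the dimensions. If a polynomial $\mathsf K$ has degree at most $r$, then its value $\mathsf K(\theta)$ has range $r$. Its $i$th block row and $i$th block column depend only on $\theta_j$, $j\in\mathcal B_i(r)$.

**Lemma III.2 (Polynomial gain).** *Let $1\le\gamma<g<\infty$. There are polynomials $\mathsf K$ and $\mathsf P=\mathsf P^\top$, depending only on $a,\gamma,g$, with the following property. At every $\gamma$-admissible pair with $\|[A\ B]\|\le a$, their values $K$ and $P$ satisfy $P>0$ and*
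$$|(A+BK)x+w|_P^2-|x|_P^2\le g^2|w|^2-|x|^2-|Kx|^2\quad\text{for all }x,w.\tag{6}$$

*Proof.* See Appendix B. ∎

Setting $x=0$ or $w=0$ in (6) gives $I\le P\le g^2I$ and $\|K\|\le g$.

**Proposition III.1 (Necessity).** *If a causal controller achieves $(\gamma,\Gamma)$ on $\theta$ with $\Gamma<\infty$, then $\gamma_*(\theta)\le\gamma$.*

*Proof.* By the two lemmas, (6) has a solution with $P>0$ for every $g>\gamma$. Its gain is stabilizing and has $\mathcal H_\infty$ level at most $g$. ∎

## IV. Interconnected system analysis

### A. Models with the same input response

Without controllability, experiments cannot identify $\theta$. They can reveal only its response to inputs. Let $Z(0):=\operatorname{col}(0,I)$ and $Z(l):=\operatorname{col}(A^{l-1}B,0)$ for $l\ge1$, so that $Z(l)$ maps $u(0)$ to $z(l)$. Let $Z_i(l)$ consist of the rows of $Z(l)$ that belong to $p_i$. Its nonzero columns lie in $\mathcal B_i(l)$. For an integer $H\ge1$ and $\kappa>0$, define
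$$\mathcal I_i(\theta):=\{\vartheta_i\in\Sigma^i_{\mathcal D}\ :\ \|(\vartheta_i-\theta_i)Z_i(l)\|\le\kappa,\ 0\le l\le H\},\qquad\mathcal I(\theta):=\prod_i\mathcal I_i(\theta).\tag{7}$$
These sets are convex, and $\theta\in\mathcal I(\theta)$. If $\vartheta\in\mathcal I(\theta)$ has matrices $(\tilde A,\tilde B)$, summing over the vertices gives
$$\|[\tilde A-A\ \ \ \tilde B-B]\,Z(l)\|\le\kappa\sqrt{b_H},\qquad0\le l\le H.\tag{8}$$

**Lemma IV.1 (Slowly varying models).** *Let $\gamma,g,\mathsf K$ be as in Lemma III.2 and let $\epsilon>0$. There are integers $D$ and $H_0$ such that the following holds for every $H\ge H_0$ and every $\kappa$ that is small enough in terms of $H$. Suppose $\gamma_*\le\gamma$ on $\mathcal I(\theta)$. Let $\vartheta(k)\in\mathcal I(\theta)$ satisfy $\|\vartheta_i(k+1)-\vartheta_i(k)\|\le2M/D$. Denote its matrices by $\tilde A(k),\tilde B(k)$ and put $K(k):=\mathsf K(\vartheta(k))$.*

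*(a) If $x(k+1)=(\tilde A(k)+\tilde B(k)K(k))x(k)+\nu(k)$ and $x(0)=0$, then $\|\operatorname{col}(x,Kx)\|_2\le(1+\epsilon)g\|\nu\|_2$ on every horizon.*

*(b) The transition matrix $\Psi$ of $A+BK(k)$ satisfies $\|\Psi(l+H,l)\|\le\frac12$ for all $l$.*

*Proof.* Let $P(k):=\mathsf P(\vartheta(k))$. Then $\|P(k+1)-P(k)\|\le\delta:=c/D$. Summing (6) over time gives $(1-\delta)\|\operatorname{col}(x,Kx)\|_2^2\le g^2\|\nu\|_2^2$. This proves (a) for large $D$.

Take also $\delta\le1/(2g^2)$ and let $\lambda^2:=1-1/(2g^2)$. For $\nu=0$, the quantity $|x(k)|^2_{P(k)}$ contracts by the factor $(1+\delta)(1-g^{-2})\le\lambda^2$ in each step. The transition matrix $\Phi$ of the system in (a) thus satisfies $\|\Phi(k,l)\|\le g\lambda^{k-l}$. Likewise $\|F^k\|\le g\lambda^k$, where $F:=A+BK_*$ and $K_*:=\mathsf K(\theta)$.

Let $|v|=1$ and $y(k):=\Psi(k,l)Bv$. This is the state of the true network, started at rest, under the input $v$ at time $l-1$ and the inputs $K(t)y(t)$ afterwards. Hence
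$$\operatorname{col}(y(k),K(k)y(k))=Z(k-l+1)v+\sum_{t=l}^kZ(k-t)K(t)y(t).$$
For $k-l<H$, the vectors $K(t)y(t)$ are bounded in terms of $H$. By (8), $y$ then solves the system in (a) with $|\nu|\le c_H\kappa$, from the initial state $Bv$. After enlarging $c_H$,
$$\|\Psi(k,l)B\|\le ag\lambda^{k-l}+c_H\kappa,\qquad0\le k-l<H.\tag{9}$$
Insert this into the identity
$$\Psi(l+H,l)=F^H+\sum_{t=0}^{H-1}\Psi(l+H,l+t+1)B\,(K(l+t)-K_*)F^t$$
to obtain
$$\|\Psi(l+H,l)\|\le g\lambda^H+2ag^3H\lambda^{H-1}+2g^2Hc_H\kappa.\tag{10}$$
This is at most $\frac12$ if $H$ is large and then $\kappa$ is small. ∎

### B. A closed-loop experiment

We next locate $\theta_i$ up to $\mathcal I_i(\theta)$. The probes will be much smaller than the other signals, and the feedback stays on. The probing times are chosen online, so that the other signals cannot cancel the probes.

Write $\mathcal B_i:=\mathcal B_i(H+1)$ and set
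$$q:=2nb_{H+1},\qquad\chi:=b_{2H+2},\qquad N:=\chi(H+1)q(q+1)+H .$$
Then $\dim z_{\mathcal B_i}\le q$. Greedily assign colours $\chi_i\in\{0,\dots,\chi-1\}$ so that distinct vertices of the same colour have disjoint balls $\mathcal B_i$. The parameters of the experiment are $C\ge1$ and $\eta,\zeta,\beta_0,\dots,\beta_H\in(0,1]$.

An *experiment* of vertex $i$ with *scale* $s>0$ occupies the times $[\tau,\tau+N)$, where $\tau$ is a multiple of $N$. Its decision times are $\tau+\chi_i+\chi j$, for $0\le j<(H+1)q(q+1)$. Split them into runs of $q+1$ consecutive decision times. Assign a separate run to each pair $(l,\mathbf e)$, where $0\le l\le H$ and $\mathbf e$ is a coordinate vector of $u_{\mathcal B_i}$. Any remaining runs are idle.

Let $t_0<\dots<t_q$ be the run of $(l,\mathbf e)$. Let $y_j$ be the value that $z_{\mathcal B_i}(t_j)$ would take without a probe at time $t_j$. Consider the first $j$ for which there are coefficients $|c_m|\le\beta_l^{-q}$ with
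$$\Big|y_j-\sum_{m<j}c_my_m\Big|\le q\beta_lCs.\tag{11}$$
At that time, and at no other time in the run, vertex $i$ adds the probe $\eta s\,\mathbf e$ to the input. By the colouring, no other vertex probes inside $\mathcal B_i$ at a decision time of $i$.

The experiment is *valid* if $|z_{\mathcal B_i}(k)|\le Cs$ on $[\tau,\tau+N)$. Its *outcome* is the compact convex set
$$\mathcal S:=\{\vartheta_i\in\Sigma^i_{\mathcal D}\ :\ |x_i(k+1)-\vartheta_ip_i(k)|\le\zeta s,\ \ \tau\le k<\tau+N\}.\tag{12}$$
It is essential that the duration $N$ does not depend on $\eta$, $\kappa$ or $C$.

**Lemma IV.2 (Identification with small probes).** *For all $H,\kappa,C,\eta$ there are $\beta_0,\dots,\beta_H$ and $\zeta$ such that the following holds, whatever the other inputs are. If the experiment is valid and $|w_{\mathcal B_i}(k)|\le\zeta s$ on $[\tau,\tau+N)$, then $\theta_i\in\mathcal S\subseteq\mathcal I_i(\theta)$.*

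*Proof.* Normalize $s=1$. The bound on $w$ gives $\theta_i\in\mathcal S$.

Every assigned run contains a probe. Otherwise $y_j=z_{\mathcal B_i}(t_j)$ and $|y_j|\le C$ for all $j$. These $q+1$ vectors satisfy a nontrivial relation $\sum_m\alpha_my_m=0$. Choose $j$ to maximize $|\alpha_j|\beta_l^{-j}$ and put $c_m:=-\alpha_m/\alpha_j$. Then $|c_m|\le\beta_l^{m-j}$, and the terms with $m>j$ have total norm at most $q\beta_lC$. So (11) holds, a contradiction.

Let $\vartheta_i\in\mathcal S$, $\Delta:=\vartheta_i-\theta_i$ and $h_l:=\|\Delta Z_i(l)\|$. Then $|\Delta p_i(k)|\le2\zeta$ during the experiment. Suppose the run of $(l,\mathbf e)$ has its probe at $t_j$. For each signal $f$ define
$$\tilde f(k):=f(t_j+k)-\sum_{m<j}c_mf(t_m+k),\qquad0\le k\le H.$$
All these times lie in $[\tau,\tau+N)$, and $(\tilde x,\tilde u,\tilde w)$ is a trajectory of (1). With $\Lambda_l:=1+q\beta_l^{-q}$ we have
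$$|\tilde u_{\mathcal B_i}(k)|\le\Lambda_lC,\qquad|\tilde w_{\mathcal B_i}(k)|\le\Lambda_l\zeta,\qquad|\Delta\tilde p_i(l)|\le2\Lambda_l\zeta .$$
By (11), $\tilde z_{\mathcal B_i}(0)$ is within $q\beta_lC$ of $\operatorname{col}(0,\eta\mathbf e)$. Since $\tilde p_i(l)$ depends only on signals in $\mathcal B_i$,
$$\Big|\tilde p_i(l)-\eta Z_i(l)\mathbf e-\sum_{k=1}^lZ_i(l-k)\tilde u(k)\Big|\le c\,(\beta_lC+\Lambda_l\zeta).$$
Multiply by $\Delta$ and let $\mathbf e$ range over its at most $q$ values. This gives
$$\eta h_l\le c'\big(\beta_lC+\Lambda_l\zeta+\Lambda_lC\max_{m<l}h_m\big),\tag{13}$$
where $c'$ depends only on $d,n,M,H$, and the maximum is zero for $l=0$.

Choose the parameters backwards, starting from $\kappa_H:=\kappa$. Given $\kappa_l$, take $\beta_l$ with $c'\beta_lC\le\eta\kappa_l/3$. Then take $0<\kappa_{l-1}\le\kappa_l$ with $c'\Lambda_lC\kappa_{l-1}\le\eta\kappa_l/3$. Finally take $\zeta$ with $c'\Lambda_l\zeta\le\eta\kappa_l/3$ for all $l$. Induction in (13) yields $h_l\le\kappa_l\le\kappa$. ∎

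### C. A local estimator

The optimal level also depends on directions that inputs cannot excite. These are handled by a gradient estimator. Let $\mathcal F_i(k)\subseteq\Sigma^i_{\mathcal D}$ be nonempty closed convex sets, and let $\Pi$ denote projection in the Frobenius norm. Put $m_i(k):=\max_{t\le k}|p_i(t)|$ and $e_i(k):=x_i(k+1)-\hat\theta_i(k)p_i(k)$, and define
$$\hat\theta_i(k+1)=\Pi_{\mathcal F_i(k+1)}\Big(\hat\theta_i(k)+\mu\frac{e_i(k)p_i(k)^\top}{m_i(k)^2}\Big),\qquad\bar\theta_i(k)=\frac1D\sum_{l=0}^{D-1}\hat\theta_i(k-l).\tag{14}$$
Here $0/0:=0$, and for $k\le0$ the estimate $\hat\theta_i(k)$ is a fixed element of $\Sigma^i_{\mathcal D}$. Thus $\bar\theta_i(k)\in\Sigma^i_{\mathcal D}$ and $\|\bar\theta_i(k+1)-\bar\theta_i(k)\|\le2M/D$ at all times.

**Lemma IV.3 (Prediction error).** *For all $D$ and $\epsilon>0$ there are $\mu>0$ and $c$ such that, if $\theta_i\in\mathcal F_i(k)$ for $k_0\le k\le T$, then*
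$$\Big(\sum_{k=k_0+D}^{T-1}|x_i(k+1)-\bar\theta_i(k)p_i(k)|^2\Big)^{1/2}\le(1+\epsilon)\Big(\sum_{k=k_0}^{T-1}|w_i(k)|^2\Big)^{1/2}+c\max_{k<T}|p_i(k)|.\tag{15}$$

*Proof.* See Appendix C. ∎

## V. Distributed controller synthesis from data

Fix a polynomial $\mathsf K$ of degree at most $r$, where $r\ge1$, and let
$$R:=r+H+r(2N+D+1).$$
The controller consists of three rules.

1. *Feedback.* With $\bar\theta$ from (14) and $\pi$ the sum of all probes,
$$u(k)=\mathsf K(\bar\theta(k))\,x(k)+\pi(k).\tag{16}$$
2. *Trigger.* At every multiple $\tau$ of $N$, vertex $i$ computes
$$s_i(\tau):=\Big(|x_{\mathcal B_i(R)}(\tau)|^2+\sum_{k<\tau}|z_{\mathcal B_i(R)}(k)|^2\Big)^{1/2}.\tag{17}$$
It starts an experiment with scale $s_i(\tau)$ if this exceeds twice the scale of its previous experiment. The previous scale is zero if there was none.
3. *Model set.* Initially $\mathcal F_i=\Sigma^i_{\mathcal D}$. If an experiment started at $\tau$ is valid and has a nonempty outcome, that outcome becomes $\mathcal F_i(\tau+N)$. At all other times $\mathcal F_i$ is unchanged.

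In each step a vertex measures its state, updates $\mathcal F_i$ and its estimates, computes the feedback term, and then decides on a probe. It stores the samples of at most two experiments, $D$ estimates and a few scalars. Its probing decision uses information in $\mathcal B_i(R)$, and its probes act in $\mathcal B_i(H+1)$. The controller therefore has the form (4) with range $3R$ and an order independent of $L$.

The radius $R$ is larger than the distance that a signal can travel while an experiment is triggered, carried out and averaged into $\bar\theta_i$. The next lemma shows that, as a result, little energy reaches a vertex before its model is accurate.

**Lemma V.1 (Probing ahead of the disturbance).** *Given $\mathsf K$, $H$ and $D$, there are constants $C$ and $c$ such that the following holds for all $\kappa$, $\eta$ and $\mu$, with $\beta_l$ and $\zeta$ from Lemma IV.2. Let $\theta\in\Sigma$, $x(0)=0$, and let $T$ be a positive multiple of $N$. Take all signal norms on $[0,T)$ and put*
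$$\Omega:=\eta\|z\|_2+\zeta^{-1}\|w\|_{\rm pk}.$$
*Then there are times $k_i\ge D$ and models $\vartheta(k)\in\mathcal I(\theta)$, with $\|\vartheta_i(k+1)-\vartheta_i(k)\|\le2M/D$, such that:*

*(a) $\vartheta_i(k)=\bar\theta_i(k)$ for $k_i\le k<T$, and $\theta_i\in\mathcal F_i(k)$ for $k_i-D\le k\le T$;*

*(b) the signal $v(k):=u(k)-\mathsf K(\vartheta(k))x(k)$ satisfies*
$$\|v\|_2+\Big(\sum_i\sum_{k<\min(k_i,T)}|p_i(k)|^2\Big)^{1/2}\le c\,\Omega.\tag{18}$$

*Proof.* Let $\bar z_i:=\|z_{\mathcal B_i(3R)}\|_2$ and $\bar w_i:=\|w_{\mathcal B_i(R)}\|_{\rm pk}$. Then $\sum_i\bar z_i^2\le b_{3R}\|z\|_2^2$ and $\sum_i\bar w_i^2\le b_R\|w\|_{\rm pk}^2$.

*Local growth.* The closed loop is $x(k+1)=(A+B\mathsf K(\bar\theta(k)))x(k)+B\pi(k)+w(k)$. Its matrices have range $r$ and bounded norm, whatever the estimates are. A probe acting in $\mathcal B_i(R)$ comes from a vertex in $\mathcal B_i(2R)$, so before time $T$ its size is at most $\eta\bar z_i$. Let $\tau$ be a multiple of $N$. By the choice of $R$,
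$$|z_{\mathcal B_i(r+H)}(k)|\le C_0\big(s_i(\tau)+\eta\bar z_i+\bar w_i\big),\qquad\tau\le k<\min(\tau+2N+D,T),\tag{19}$$
where $C_0\ge1$ depends only on $d,n,M,\mathsf K,H,D$. Set $C:=2C_0$. By (19), an invalid experiment started before $T$ has scale less than $\eta\bar z_i+\bar w_i$.

*The learning time.* Call an experiment of vertex $i$ *good* if it starts before $T$, is valid, and has scale at least $\bar w_i/\zeta$. Let $\tau_i$ be the start of the first good experiment, and let $\tau_i:=T$ if there is none. Since $s_i(0)=0$, we have $\tau_i\ge N$. Put $k_i:=\tau_i+N+D$.

The scales increase, so every valid experiment started in $[\tau_i,T)$ is good. Lemma IV.2 gives $\theta_i\in\mathcal F_i(k)\subseteq\mathcal I_i(\theta)$ for $\tau_i+N\le k\le T$. By convexity, $\bar\theta_i(k)\in\mathcal I_i(\theta)$ for $k_i\le k<T$. On $[0,T)$ define $\vartheta_i(k):=\bar\theta_i(\max(k,k_i))$ if $k_i<T$, and $\vartheta_i(k):=\theta_i$ otherwise. Keep $\vartheta$ constant afterwards. This proves (a).

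*Energy before the learning time.* Let $\tau:=\tau_i-N$. No experiment of $i$ started at or before $\tau$ is good, so each of them has scale at most $\eta\bar z_i+\bar w_i/\zeta$. The trigger rule gives $s_i(\tau)\le2(\eta\bar z_i+\bar w_i/\zeta)$. Use (17) for $k<\tau$, and (19) for $\tau\le k<k_i=\tau+2N+D$. This yields
$$E_i:=\sum_{k<\min(k_i,T)}|z_{\mathcal B_i(r+H)}(k)|^2\le c\,(\eta\bar z_i+\bar w_i/\zeta)^2 .$$
Hence $\sum_iE_i\le c\,\Omega^2$, which bounds the second term in (18).

*The input error.* We have $v=\pi+(\mathsf K(\bar\theta)-\mathsf K(\vartheta))x$. At time $k$ the two models differ only at vertices with $k_i>k$. The difference of the gains is bounded, and its columns vanish outside the balls $\mathcal B_i(r)$ around these vertices. The second term of $v$ thus has energy at most $c\sum_iE_i$.

The scales of vertex $i$ at least double from one experiment to the next, and before $T$ they are at most $\bar z_i$. An experiment contains at most $N$ probes, and simultaneous probes act on different coordinates. Therefore $\|\pi\|_2^2\le\frac43N\eta^2\sum_i\bar z_i^2\le c\,\Omega^2$. ∎

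We now state the main result.

**Theorem V.1 (Distributed control from data).** *Let $1\le\gamma<\gamma'$. There are numbers $\rho$, $n_c$ and $\Gamma$, depending only on $d,n,M,\gamma,\gamma'$, with the following property. For every graph and all data that satisfy Assumption II.1 and*
$$\gamma_*(\theta)\le\gamma\quad\text{for all }\theta\in\Sigma,\tag{20}$$
*a distributed controller of range $\rho$ and order at most $n_c$ achieves $(\gamma',\Gamma)$ on every $\theta\in\Sigma$.*

*Conversely, suppose that for every $\gamma'>\gamma$ some causal controller achieves $(\gamma',\Gamma)$ on all of $\Sigma$ with some finite $\Gamma$. Then (20) holds.*

*Proof.* The converse follows from Proposition III.1. For the first part, fix $g\in(\gamma,\gamma')$ and $\epsilon\in(0,1)$ with $(1+\epsilon)^2g+\epsilon\le(1-\epsilon)\gamma'$. Choose, in this order, $\mathsf K$ by Lemma III.2, then $D,H,\kappa$ by Lemma IV.1, then $\mu$ by Lemma IV.3, and then $C$ by Lemma V.1. The amplitude $\eta$ is chosen last, and it determines $\beta_l$ and $\zeta$. None of the constants $c,c_1,c_2$ below depends on $\eta$, $\beta_l$ or $\zeta$.

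Fix $\theta\in\Sigma$, $w$ and a positive multiple $T$ of $N$. Apply Lemma V.1, and use the notation of Lemma IV.1 for the resulting models $\vartheta(k)$.

*Step 1: energy.* Let $\nu_i(k):=x_i(k+1)-\vartheta_i(k)p_i(k)$. For $k<k_i$ we have $\nu_i=w_i+(\theta_i-\vartheta_i)p_i$, and (18) bounds the last term. For $k\ge k_i$, Lemma IV.3 applies with $k_0=k_i-D$. The $D$ extra samples of $w_i$ in (15) contribute at most $2\sqrt D\max_k|w_i(k)|$. Note that $\|w\|_{\rm pk}\le\Omega$ and $\sum_i\max_k|p_i(k)|^2\le(d+1)\|z\|^2_{\rm pk}$. Minkowski's inequality over both time intervals and all vertices gives
$$\|\nu\|_2\le(1+\epsilon)\|w\|_2+c\,(\|z\|_{\rm pk}+\Omega).$$
The state satisfies $x(k+1)=(\tilde A(k)+\tilde B(k)K(k))x(k)+\nu(k)+\tilde B(k)v(k)$. By Lemma IV.1(a) and (18),
$$\|z\|_2\le(1+\epsilon)^2g\,\|w\|_2+c_1(\|z\|_{\rm pk}+\Omega).\tag{21}$$

*Step 2: peaks.* The state also satisfies $x(k+1)=(A+BK(k))x(k)+w(k)+Bv(k)$. Hence
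$$z(k)=\operatorname{col}(0,v(k))+\sum_{l=0}^{k-1}G_l(k)\,(w+Bv)(k-l-1),\qquad G_l(k):=\operatorname{col}(I,K(k))\Psi(k,k-l).$$
The matrix $G_l(k)$ has range $r(l+1)$, and $\|G_l(k)\|\le c\,2^{-l/H}$ by Lemma IV.1(b). The terms containing $v$ have total $\ell_2$ norm at most $c\,\Omega$. Choose $l_0$ so that the terms containing $w$ with $l\ge l_0$ have total $\ell_2$ norm at most $(\epsilon/c_1)\|w\|_2$.

For $l<l_0$, the $i$th component of $G_l(k)w(k-l-1)$ is bounded by $c\|w_{\mathcal B_i(rl_0)}\|_{\rm pk}$ for all $k$. These finitely many terms thus have peak norm at most $c\|w\|_{\rm pk}$. Since $\|\cdot\|_{\rm pk}\le\|\cdot\|_2$,
$$\|z\|_{\rm pk}\le(\epsilon/c_1)\|w\|_2+c\,\Omega .$$

*Step 3: the probe amplitude.* Substitution in (21) gives
$$\|z\|_2\le(1-\epsilon)\gamma'\|w\|_2+c_2\eta\|z\|_2+c_2\zeta^{-1}\|w\|_{\rm pk}.$$
Take $\eta:=\min(1,\epsilon/c_2)$. All norms are finite on $[0,T)$, so (3) holds there with level $\gamma'$ and $\Gamma:=c_2/((1-\epsilon)\zeta)$. Let $T\to\infty$. ∎

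The infimal level that the data can guarantee in the sense of (3) is therefore $\sup_{\theta\in\Sigma}\gamma_*(\theta)$. In condition (20), each consistent network may have its own dense gain and its own storage function. Neither the uncertainty nor the bounded communication range raises the infimal level any further.

If the inputs can excite every local regressor, only the true network matters.

**Corollary V.1 (Level of the true network).** *Let $1\le\gamma<\gamma'$, $H_1\ge1$ and $\sigma>0$. Under Assumption II.1, there is a distributed controller that achieves $(\gamma',\Gamma)$ on every $\theta\in\Sigma$ with $\gamma_*(\theta)\le\gamma$ and*
$$\sum_{l=0}^{H_1}Z_i(l)Z_i(l)^\top\ge\sigma^2I\quad\text{for all }i.\tag{22}$$
*Its range, its order and $\Gamma$ are bounded in terms of $d,n,M,\gamma,\gamma',H_1,\sigma$.*

*Proof.* The proof of Theorem V.1 uses (20) only on $\mathcal I(\theta)$, and it allows any $H\ge H_0$ and any sufficiently small $\kappa$. Apply it with some $\gamma_1\in(\gamma,\gamma')$ in place of $\gamma$ and with $H\ge H_1$. By (2), (7) and (22), every $\vartheta\in\mathcal I(\theta)$ satisfies
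$$\|[\tilde A-A\ \ \ \tilde B-B]\|\le\delta:=\kappa\sqrt{(d+1)(H_1+1)}/\sigma .$$
This perturbation feeds $z$ back into $w$. The small-gain theorem gives $\gamma_*(\vartheta)\le\gamma/(1-\gamma\delta)\le\gamma_1$ for small $\kappa$. ∎

For example, (22) holds with $H_1=1$ if $\sigma\le1$ and $B_iB_i^\top\ge\sigma^2I$ for all $i$.

For a size-independent $\ell_2$-gain, both (20) and (22) can be dropped. The estimated models may then fail to be stabilizable, so we use a gain that depends on their input responses only.

**Lemma V.2 (Gain from input responses).** *Let $\gamma\ge1$. There are integers $H,H_2$ and a polynomial $\mathsf K$ in the matrices $A^lB$, $0\le l\le H$, and their transposes, such that $\|(A+B\mathsf K(\theta))^{H_2}\|\le\frac12$ whenever $\|[A\ B]\|\le a$ and $\gamma_*(\theta)\le\gamma$.*

*Proof.* See Appendix D. ∎

**Theorem V.2 (Size-independent gain without a model).** *Let $\gamma\ge1$. Under Assumption II.1, there is a distributed controller that, for $x(0)=0$, yields $\|z\|_2\le\Gamma\|w\|_2$ on every $\theta\in\Sigma$ with $\gamma_*(\theta)\le\gamma$. Its range, its order and $\Gamma$ are bounded in terms of $d,n,M,\gamma$.*

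*Proof.* Use (16) with $\mathsf K$ and $H$ from Lemma V.2, $D=1$ and $\mu=0$. Let $\vartheta\in\mathcal I(\theta)$ and $\Delta:=[\tilde A-A\ \ \tilde B-B]$. Then $\tilde B-B=\Delta Z(0)$ and
$$\tilde A^l\tilde B-A^lB=\tilde A(\tilde A^{l-1}\tilde B-A^{l-1}B)+\Delta Z(l).$$
By (8), these differences have norm at most $c\kappa$ for $l\le H$. Hence $\|\mathsf K(\vartheta)-\mathsf K(\theta)\|\le c\kappa$. Lemma V.1 now gives $\|u-\mathsf K(\theta)x\|_2\le c(\kappa\|z\|_2+\Omega)$ on $[0,T)$. By Lemma V.2,
$$\|z\|_2\le c\big(\|w\|_2+(\kappa+\eta)\|z\|_2+\zeta^{-1}\|w\|_{\rm pk}\big),$$
with $c$ independent of $\kappa$, $\eta$ and $\zeta$. Choose $c(\kappa+\eta)\le\frac12$ and let $T\to\infty$. ∎

**Remark V.1.** In Theorem V.2 one may take each $\Sigma^i_{\mathcal D}$ to be the whole ball of radius $M$. Consider any family of networks with bounded $d$, $n$ and $M$. By Theorem V.2 and Proposition III.1, it admits a uniform $\ell_2$-gain under bounded-range control without a model if and only if it admits one under centralized control with a model.

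**Remark V.2.** The constants produced by these proofs are very large, so the theorems describe scaling with $L$ rather than a practical tuning. Exponential dependence on the local dimension occurs already for one subsystem [9], [10]. The construction does not require (20) to be checked, but the guarantee of Theorem V.1 does, and we give no efficient test for it.

## VI. Examples

### A. Example 1: Linear control and slow communication

Consider a path of $L$ scalar subsystems. Collect six samples from $A=0$, $B=I$, with $x(0)=0$ and $w=0$. Let $u_i(k)=1$ for $k=2(i\bmod3)$ and $u_i(k)=0$ otherwise. Take the noise model $Q_w^i=-\operatorname{diag}(4,\frac14,4,\frac14,4,\frac14)$, $S_w^i=0$, $R_w^i=1$. The rows of each regressor matrix are distinct unit vectors, so
$$\Sigma^i_{\mathcal D}=\big\{\theta_i\ :\ \tfrac14\big(A_i^2+|A_{\mathcal N_i}|^2\big)+4(B_i-1)^2\le1\big\}.$$
Assumption II.1 holds with $d=2$, $n=1$, $M=3$. Every consistent network has $\|A\|\le2\sqrt3$ and $\|B^{-1}\|\le2$. The gain $K=-B^{-1}A$ shows that $\gamma_*\le7$ on $\Sigma$. By Theorem V.1, each level $\gamma'>7$ is achieved with a range and a $\Gamma$ that do not depend on $L$.

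**Proposition VI.1 (Exponential lower bounds).** *Suppose a causal controller achieves $(\gamma,\Gamma)$ on all networks consistent with these data. Then $\gamma+\Gamma\ge2^{L-1}$ in each of the following cases:*

*(a) the controller is linear, possibly centralized and time-varying;*

*(b) $u_i(k)$ is an arbitrary function of the samples $x_j(t)$ with $t\le k$ and $|i-j|\le k-t+1$.*

*Proof.* Consider the chains $x_i(k+1)=\alpha_ix_{i-1}(k)+u_i(k)+w_i(k)$, with $\alpha_1=0$ and $\alpha_i=\pm2$ for $i\ge2$. They are all consistent with the data. Let $w_1(0)=1$ be the only nonzero disturbance sample, so that $\|w\|_2=\|w\|_{\rm pk}=1$. It suffices to find signs with $|x_L(L)|\ge2^{L-1}$.

(a) By induction, $x(k)$ and $u(k)$ are polynomials in $\alpha$ of degree at most $k-1$, and the part of $x(k)$ of degree $k-1$ is $A^{k-1}x(1)$. So $x_L(L)$ equals $\alpha_2\cdots\alpha_L$ plus monomials that each omit some $\alpha_i$, $i\ge2$. The average of $x_L(L)\prod_{i\ge2}\operatorname{sign}\alpha_i$ over all signs is therefore $2^{L-1}$.

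(b) By (3) with $w=0$, the controller maps zero samples to zero inputs. Induction on $k$ then gives $x_j(k)=0$ for $j>k$ and $u_j(k)=0$ for $j>k+1$. Hence $x(i-1)$ and $u(i-1)$ do not depend on $\alpha_i,\dots,\alpha_L$. Choose the signs successively so that
$$|x_i(i)|=|\alpha_ix_{i-1}(i-1)+u_i(i-1)|\ge2|x_{i-1}(i-1)|.\qquad\blacksquare$$

By (a), no design that produces a linear controller, including that of [1], can guarantee a level below $2^{L-1}$ on these data. In (b), each vertex sees its neighbours at once, and all other information travels one edge per step. The model-based gain $-B^{-1}A$ respects this pattern. It is thus the uncertainty that makes faster communication necessary.

### B. Example 2: The transient term

The term $\Gamma\|w\|_{\rm pk}$ cannot be removed from Theorem V.1. Take one scalar subsystem with $B=1$ and $A\in[-\alpha,\alpha]$, where $\alpha>0$. The gain $K=-A$ gives $\gamma_*^2\le1+\alpha^2$. Apply a unit impulse at time zero. For any causal controller, one of $A=\pm\alpha$ gives $|x(2)|\ge\alpha$, and then $|u(2)|^2+|x(3)|^2\ge\alpha^4/2$. So $\|z\|_2^2\ge1+\alpha^2+\alpha^4/2$, and $\Gamma=0$ is impossible at levels near $\sqrt{1+\alpha^2}$.

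## VII. Concluding remarks

We have characterized the $\mathcal H_\infty$ level that noisy local data can guarantee for a bounded-degree network under state feedback, up to a transient term that is uniform in the network size. It is the worst model-based optimum among the consistent networks, and a distributed controller with bounded range and memory approaches it. The controller probes each subsystem before a large signal arrives there. The chain example shows that nonlinearity and communication faster than the plant are both necessary in general. Open problems include practical values of the constants, the least sufficient communication speed, and the extension to noisy output measurements.

## Appendix A. Proof of Lemma III.1

Suppose a controller achieves $(\gamma,\Gamma)$, and let $\gamma<g<\infty$. Assume that $k\ge1$ is the first index for which $P_k<g^2I$ fails. Take a unit vector $v$ with $|v|^2_{P_k}\ge g^2$. For $l<k$, the maximizer in (5) with $P_l$ has the form $w=G_lz$. Let $\bar G:=\max_{l<k}\|G_l\|$, and define $\omega_1,\dots,\omega_k>0$ by $\omega_l^2:=g^2(1+\bar G^2\sum_{j<l}\omega_j^2)$.

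We construct $w$ on a block of times $t,\dots,t+k$. Choose $w(t)=\pm v$ so that $|x(t+1)|^2_{P_k}\ge g^2$. This is possible by the parallelogram law. For $l=1,\dots,k$, put $w(t+l):=G_{k-l}z(t+l)$ as long as $|z(t+l)|\le\omega_l$. From the first violation on, put $w:=0$ for the rest of the block. In either case the sums over the block satisfy
$$\sum|z|^2\ge g^2\sum|w|^2\ge g^2 .$$
Without a violation, this follows by telescoping (5). With a violation, it follows from the definition of $\omega_l$.

Repeat the construction on $J$ consecutive blocks and set $w=0$ afterwards. Since the controller is deterministic, this defines a fixed sequence $w\in\ell_2$. It has $\|z\|_2\ge g\|w\|_2$ and $\|w\|_2\ge\sqrt J$, while $\|w\|_{\rm pk}$ is bounded independently of $J$. This contradicts (3) for large $J$.

Hence $P_k<g^2I$ for all $k$ and all finite $g>\gamma$. By induction in (5), $P_k$ is nonincreasing in $g\in(\gamma,\infty]$. So $P_k(g)\le P_k(g')<g'^2I$ for all $g'\in(\gamma,g)$, which gives $P_k(g)\le\gamma^2I$.

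If $\gamma_*(\theta)\le\gamma$, a static gain achieves $(\gamma',0)$ for each $\gamma'>\gamma$. Apply the above and let $\gamma'\downarrow\gamma$. ∎

## Appendix B. Proof of Lemma III.2

Fix $\gamma<g_1<g_2<g$ and run (5) at level $g_1$. For $k\ge1$ put $Y_k:=P_k^{-1}$ and $S_k:=Y_k-g_1^{-2}I$. Then $\gamma^{-2}I\le Y_k\le I$, and
$$K_k=-B^\top(S_k+BB^\top)^{-1}A,\qquad P_{k+1}=I+K_k^\top K_k+(A+BK_k)^\top S_k^{-1}(A+BK_k),$$
where $u=K_kx$ is the minimizer in (5). With $V_k:=K_kY_{k+1}$, a Schur complement gives
$$\begin{bmatrix}Y_{k+1}&\star&\star&\star\\AY_{k+1}+BV_k&S_k&\star&\star\\Y_{k+1}&0&I&\star\\V_k&0&0&I\end{bmatrix}\ge0,$$
where $\star$ denotes the symmetric entries.

Average over $k=1,\dots,J$, with $1/J\le g_1^{-2}-g_2^{-2}$. Let $Y$ and $V$ be the means of $Y_{k+1}$ and $V_k$. The mean of $S_k$ is at most $Y+(1/J-g_1^{-2})I\le Y-g_2^{-2}I$. So the inequality holds with $Y$, $V$ and $Y-g_2^{-2}I>0$ in place of $Y_{k+1}$, $V_k$ and $S_k$. Reversing the Schur complement shows that $P=Y^{-1}\ge I$ and $K=VY^{-1}$ satisfy (6) with $g_2$ in place of $g$.

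These matrices arise from $A$ and $B$ by a fixed number of linear combinations, products, transpositions and inversions. Each inverted matrix is symmetric, with spectrum in a compact subinterval of $(0,\infty)$ that depends only on $a,\gamma,g_1$. On that interval $t\mapsto1/t$ is a uniform limit of polynomials. Hence $P$ and $K$ are limits of polynomials, uniformly over all pairs considered and all dimensions.

For any $\delta\in(0,1)$, sufficiently close approximants, with $\mathsf P$ symmetrized, have $\mathsf P>0$ and satisfy (6) at level $g_2$ up to an error $\delta(|x|^2+|w|^2)$. Divide $\mathsf P$ by $1-\delta$, and take $\delta$ so small that $(g_2^2+\delta)/(1-\delta)\le g^2$. ∎

## Appendix C. Proof of Lemma IV.3

Drop the index $i$ and let $0<\mu\le\frac14$. Put $V(k):=\|\hat\theta(k)-\theta\|_F^2\le4M^2$, $\delta(k):=\hat\theta(k+1)-\hat\theta(k)$ and $G:=\mu ep^\top/m^2$. Let $k_0\le k<T$ and $m(k)>0$. Since $\theta\in\mathcal F(k+1)$ and $(\hat\theta-\theta)p=w-e$, the projection inequality gives
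$$V(k+1)+\|\delta-G\|_F^2\le V(k)+\frac{2\mu}{m^2}e^\top(w-e)+\|G\|_F^2 .$$
We have $2e^\top(w-e)\le|w|^2-|e|^2$, $\|G\|_F^2\le\mu^2|e|^2/m^2$ and $\frac12\|\delta\|_F^2\le\|\delta-G\|_F^2+\|G\|_F^2$. Therefore
$$(1-2\mu)|e|^2+\frac{m^2}{2\mu}\|\delta\|_F^2\le|w|^2+\frac{m^2}{\mu}\big(V(k)-V(k+1)\big).$$
This also holds if $m(k)=0$, because then $e=w$. Let $\bar m:=m(T-1)$. As $m$ is nondecreasing, summation by parts over $[k_0,T)$ gives
$$(1-2\mu)\sum|e|^2+\frac1{2\mu}\sum m^2\|\delta\|_F^2\le S:=\sum|w|^2+\frac{4M^2}{\mu}\bar m^2 .$$

For $k\ge k_0+D$ we have $|(\bar\theta(k)-\hat\theta(k))p(k)|\le m(k)\sum_{l=1}^D\|\delta(k-l)\|_F$. For each such $l$, summing over $k_0+D\le k<T$,
$$\sum_km(k)^2\|\delta(k-l)\|_F^2\le2\mu S+4M^2\sum_k\big(m(k)^2-m(k-l)^2\big)\le2\mu S+4M^2D\bar m^2 .$$
The left side of (15) is thus at most
$$\big((1-2\mu)^{-1/2}+D\sqrt{2\mu}\big)\sqrt S+2MD^{3/2}\bar m .$$
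Choose $\mu$ so that the factor of $\sqrt S$ is at most $1+\epsilon$. ∎

## Appendix D. Proof of Lemma V.2

Run (5) with $g=\infty$. By Lemma III.1, $I\le P_k\le\gamma^2I$ for $k\ge1$. Along the optimal trajectory for $P_J$, the remaining cost contracts by the factor $1-\gamma^{-2}$ in each step. So $|x(J-1)|^2\le\gamma^2(1-\gamma^{-2})^{J-1}|x(0)|^2$. Using the same first $J-1$ inputs on the longer horizon gives
$$P_{J+1}\le P_J+\gamma^4(1-\gamma^{-2})^{J-1}I\le P_J+\tfrac12I$$
for some $J\ge2$ that depends only on $\gamma$.

Let $K_J$ be the minimizing gain in the step that defines $P_{J+1}$, and put $F:=A+BK_J$. Then $\|K_J\|\le\gamma$ and $F^\top P_JF\le P_J-\frac12I$. Hence $\|F^k\|\le\gamma\lambda^k$, with $\lambda^2:=1-1/(2\gamma^2)$. Solving the finite-horizon least-squares problem gives
$$K_J=-\begin{bmatrix}I&0&\cdots&0\end{bmatrix}\mathcal T^\top(I+\mathcal T\mathcal T^\top)^{-1}\mathcal O .$$
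Here $\mathcal O=\operatorname{col}(A,\dots,A^J)$, and $\mathcal T$ is the block lower triangular Toeplitz matrix with first column $\operatorname{col}(B,\dots,A^{J-1}B)$.

Choose $H_2$ with $\gamma\lambda^{H_2}+2a\gamma^3H_2\lambda^{H_2-1}\le\frac18$. Define
$$W:=\sum_{l<H_2}A^lB(A^lB)^\top,\qquad\omega:=H_2a^{2H_2}\ge\|W\|,\qquad Q:=I-(I-W/\omega)^m .$$
Then $0\le Q\le I$, and for $l<H_2$,
$$\|(I-Q)A^lB\|^2\le\|(I-Q)W(I-Q)\|\le\omega/(2m).$$

For $|v|=1$ and $k<H_2$, the vector $y(k):=(A+BK_JQ)^kBv$ has the form $\sum_{l\le k}A^lBv_l$, with $|v_l|$ bounded independently of $m$. Since $y(k+1)=Fy(k)-BK_J(I-Q)y(k)$, we get
$$\|(A+BK_JQ)^kB\|\le a\gamma\lambda^k+c\,m^{-1/2},\qquad k<H_2 .$$
The argument that led from (9) to (10) now applies with $g=\gamma$, $K_*=K_J$ and $K(k)=K_JQ$. It gives $\|(A+BK_JQ)^{H_2}\|\le\frac14$ for large $m$.

Obtain $\mathsf K$ from $K_JQ$ by replacing $(I+\mathcal T\mathcal T^\top)^{-1}$ with a polynomial in $\mathcal T\mathcal T^\top$, accurate enough that this norm stays at most $\frac12$. Since $Q$ is $W$ times a polynomial in $W$, the blocks of $\mathcal OQ$ are polynomials in the matrices $A^lB$, $l\le H:=J+H_2$, and their transposes. The same holds for $\mathsf K$. All choices depend only on $a$ and $\gamma$. ∎
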